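\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[titletoc,title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\oO}{\overline\Omega}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Sharp Convergence Thresholds for Regularized Discretize-then-Optimize
Algorithms with Composite Quadrature Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $H^1$-regularized discretize-then-optimize finite difference algorithms of
Liu and Wang for the unconstrained distributed control of the Poisson equation on the
unit square. Those authors proved convergence when the objective is discretized by the
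trapezoidal rule and left Simpson's rule as an open problem. We solve this problem for
all symmetric composite rules with positive weights and all values of the penalty
parameter $\gamma\ge0$. For every such rule other than the trapezoidal one, a $C^2$
target and a mesh that resolves the nonzero optimal control, the computed control
differs from the optimize-then-discretize control by the exact order
$h^2/(h^2+\gamma)$ in the infinity norm. Hence, for smooth solutions, the five-point
and nine-point schemes have second and fourth order in the control if and only if
$\gamma\gtrsim1$ and $\gamma\gtrsim h^{-2}$, respectively. If the target also vanishes
on the boundary, the nine-point state has fourth order if and only if
$\gamma\gtrsim h^{-1}$. For Riemann integrable data the algorithms converge to a nonzero
optimal control if and only if $\gamma/h^2\to\infty$, and we identify the wrong limits
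that occur otherwise. A modified penalty gives second order for smooth solutions of
coercive convection-diffusion problems.
\end{abstract}

\begin{keyword}
elliptic optimal control \sep discretize-then-optimize \sep finite difference method
\sep Simpson's rule \sep Newton--Cotes rules \sep regularization \sep two-sided error estimates
\end{keyword}
\end{frontmatter}

\section{Introduction}

A PDE-constrained optimal control problem \cite{Lions} can be approximated by
discretizing its optimality system, which is the optimize-then-discretize (OD) approach,
or by minimizing a discretized objective subject to a discretized state equation, which
is the discretize-then-optimize (DO) approach. The DO approach allows the use of
general optimization software. Its weakness is that accurate discretizations of the
objective and of the state equation need not combine to give an accurate control.

This weakness has a long history. Huntley \cite{Huntley} traced oscillations in computed
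controls to Simpson's rule, and Hager \cite{Hager} showed that Runge--Kutta methods need
additional order conditions in optimal control. A common remedy is to construct the
scheme so that the two approaches commute \cite{BV,AF,Ley}. For elliptic problems,
high-order methods were developed by Borz\`i \cite{Borzi} with OD finite differences,
and by R\"osch and Wachsmuth \cite{RW} with mass-lumped finite elements.

The closest work to ours is that of Liu and Wang \cite{LW}, who proposed a different
remedy. They keep the non-commutative scheme and add a discrete $H^1$ semi-norm, with
weight $\gamma$, to both terms of the objective. For the trapezoidal rule they proved
second order with the five-point scheme and fourth order with the compact nine-point
scheme \cite[Theorems 3.1, 4.1 and 4.2]{LW}. In that case all matrices commute, and the
DO state and control coincide with the OD ones for every $\gamma$. The penalty was
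designed for Simpson's rule, whose weight matrix does not commute with the discrete
Laplacian. For this rule they observed second order with $\gamma=1$ and fourth order
with $\gamma=h^{-2}$, and posed the proof as an open problem
\cite[Table 2 and Remark 4.1]{LW}. We know of no later solution.

In this work we prove both observed orders under the regularity assumptions of
\cite{LW}, and we determine the dependence on $\gamma$. Let $u_h$ and $\bar u_h$ be the
DO and OD controls for the Poisson problem on the unit square, and let $\alpha$ be the
control cost. Our main result, Theorem \ref{T-main}, is the estimate
\[
 c\,\frac{h^2}{h^2+\gamma}\,\frac{\alpha}{\alpha+h^4}\,\|\bar u_h\|
 \le \|u_h-\bar u_h\|_\infty\le
 C\,\frac{h^2}{h^2+\gamma}\,\frac{\alpha}{\alpha+h^4}\,\cN ,
\]
with constants independent of $h$, $\gamma$ and $\alpha$. Here $\cN$ is a norm of
$\bar u_h$ that, for fixed $\alpha$, stays bounded when the source is bounded and the
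target is $C^2$. The upper bound holds for every symmetric composite rule with positive
weights, and also for weights of any sign once $\gamma$ exceeds a fixed multiple of
$h^2$. The lower bound holds in the same cases, provided the rule is not the trapezoidal
one and $h^2\cN\le c\|\bar u_h\|$. It shows that the two values of $\gamma$ found
experimentally in \cite{LW} have the smallest possible order of magnitude. We also find
the thresholds for the accuracy of the state and for convergence with rough data; Table
\ref{Tab} lists them with their assumptions.

Two of our tools are classical. Operators with periodic stencils are block diagonal on
spaces of aliased Fourier modes, as in the local Fourier analysis of multigrid methods
\cite{TOS,BR,KRGO}. Cell problems and correctors come from periodic homogenization
\cite{BLP}; see \cite{LY} for Bloch wave homogenization of control problems with
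oscillating coefficients. To these we add a factorization of the reduced Hessian that is
uniform in all parameters, and a quadrature estimate for targets that do not vanish on
the boundary.

Section \ref{S-OD} recalls the OD algorithms. Section \ref{S-DO} introduces the DO
algorithms and states the two-sided estimate. Section \ref{S-reg} gives the thresholds
for $\gamma$ and an extension to convection-diffusion equations. Section \ref{S-ex}
contains closed-form examples, and Section \ref{S-end} concludes. All proofs are in the
appendices.

\section{Optimize-then-Discretize algorithms with finite differences}\label{S-OD}

Let $\Omega=(0,1)^2$ and $\alpha>0$. The model problem is
\begin{equation}\label{P}
 \min_{u\in L^2(\Omega)}\ \frac12\int_\Omega (z-g)^2dx+\frac\alpha2\int_\Omega u^2dx
 \quad\text{subject to}\quad -\Delta z=u+f\ \text{in }\Omega,\quad z=0\ \text{on }\partial\Omega .
\end{equation}
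Its unique solution $(z,u)$ is characterized by \cite{Lions}
\begin{equation}\label{KKT}
 -\Delta z-u=f,\qquad -\alpha\Delta u+z=g\quad\text{in }\Omega,\qquad z=u=0\quad\text{on }\partial\Omega,
\end{equation}
and the adjoint state is $\alpha u$.

Let $h=1/N$. Grid functions are defined on the interior nodes $hj$,
$j\in\{1,\dots,N-1\}^2$, and are extended by zero to the boundary. We write
$(v,v')=h^2\sum_jv_jv'_j$, and $\|\cdot\|$ denotes the corresponding vector and
operator norms. The norm $\|\cdot\|_\infty$ is the maximum over the interior nodes.
Let $A_1,A_2$ be the negative second difference matrices in the two directions, and put
\[
 A=A_1+A_2=-\Delta_h,\qquad F=A-\frac{h^2}{6}A_1A_2,\qquad R=I-\frac{h^2}{12}A .
\]
The matrices $F$ and $R$ are the two sides of the compact nine-point scheme. The state
matrix of order $\nu\in\{2,4\}$ is
\[
 L_2=A,\qquad L_4=R^{-1}F .
\]
The functions $\varphi_k(x)=2\sin(\pi k_1x_1)\sin(\pi k_2x_2)$,
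$k\in\{1,\dots,N-1\}^2$, form an orthonormal basis of eigenvectors of all these
matrices. The eigenvalues of $A$ are
\begin{equation}\label{eig}
 \lambda_k=4h^{-2}\bigl(\sin^2(\pi hk_1/2)+\sin^2(\pi hk_2/2)\bigr),\qquad
 4|k|^2\le\lambda_k\le 8h^{-2}.
\end{equation}
We say that a matrix $L$ is \emph{of Laplace type} if
\begin{equation}\label{Ltype}
 L\varphi_k=\ell_k\varphi_k,\qquad C_L^{-1}\lambda_k\le\ell_k\le C_L\lambda_k\quad\text{for all }k,
\end{equation}
with $C_L$ independent of $h$. Since $\frac23A\le F\le A$ and $\frac13I\le R\le I$, both
$L_2$ and $L_4$ satisfy \eqref{Ltype} with $C_L=3$.

For a function $G$ on $\oO$, let $G^\circ$ be its restriction to the interior nodes. Let
$\beta(G)(x)$ be the sum of the values of $G$ at those of the four nearest neighbors of
the node $x$ that lie on $\partial\Omega$. The data vectors are
\begin{equation}\label{data}
 [G]_2=G^\circ,\qquad [G]_4=G^\circ+\tfrac1{12}R^{-1}\beta(G).
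\end{equation}
Thus $R[G]_4$ is the usual averaged right-hand side of the nine-point scheme, boundary
values included. After elimination of the adjoint state, the OD scheme reads
\begin{equation}\label{OD}
 \text{(OD)}\qquad L\bar z_h-\bar u_h=f_h,\qquad \alpha L\bar u_h+\bar z_h=g_h .
\end{equation}
Its solution is determined by $\bar u_h=(\alpha L+L^{-1})^{-1}(g_h-L^{-1}f_h)$. We write
(OD-$\nu$) for the choice $L=L_\nu$, $f_h=[f]_\nu$, $g_h=[g]_\nu$. The next lemma is
\cite[Theorems 2.1 and 2.2]{LW} with the dependence on $\alpha$ made explicit.

\begin{lemma}\label{L-OD}
Let $\nu\in\{2,4\}$ and $\{z,u\}\subset C^{\nu+2}(\oO)$, and put
$S=\|u\|_{C^{\nu+2}}+\alpha^{-1/2}\|z\|_{C^{\nu+2}}$. With an absolute constant $C$, the
scheme \textnormal{(OD-$\nu$)} satisfies
\[
 \|\bar u_h-u\|_\infty+\|L(\bar u_h-u^\circ)\|\le CSh^\nu,\qquad
 \|\bar z_h-z\|_\infty\le C\alpha^{1/2}Sh^\nu .
\]
\end{lemma}
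\begin{proof}
The proof is given in Appendix \ref{A-aux}.
\end{proof}

\begin{remark}
The two vectors in \eqref{data} agree if $G$ vanishes on $\partial\Omega$. The target has
this property under the assumption $z_h-g_h=0$ on $\partial\Omega$, with which the
penalty is introduced in \cite{LW}. For other targets the boundary term in $[g]_4$
cannot in general be dropped, even with the trapezoidal rule; see Example 3.
\end{remark}

\section{Discretize-then-Optimize algorithms with composite quadrature rules}\label{S-DO}

Fix an integer $n\ge2$. From now on $N$ is a multiple of $n$. A \emph{cell function} is
a function $\Z^2\to\mathbb R$ that is $n$-periodic and even in each variable. We denote
its mean over a period by $\avg{\cdot}$ and its maximum modulus by $|\cdot|_\infty$. It
acts on grid functions by multiplying the value at the node $hj$ by its own value at $j$.

A \emph{quadrature weight} is a cell function $q$ with $\avg q=1$, and $Q$ is the
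corresponding diagonal matrix. The interior weights of every tensor-product composite
closed Newton--Cotes rule, divided by $h^2$, have this form. The trapezoidal rule is
$q\equiv1$, and Simpson's rule is
\begin{equation}\label{Simp}
 n=2,\qquad q=(1-\sigma_1/3)(1-\sigma_2/3),\qquad \sigma_i(j)=(-1)^{j_i}.
\end{equation}

Following \cite{LW}, let $M=Q+\gamma A$ and consider
\begin{equation}\label{Ph}
 \min\ \frac12\bigl(M(z_h-g_h),z_h-g_h\bigr)+\frac\alpha2(Mu_h,u_h)
 \quad\text{subject to}\quad Lz_h-u_h=f_h .
\end{equation}
After elimination of the Lagrange multiplier, the optimality system is
\begin{equation}\label{DO}
 \text{(DO)}\qquad Lz_h-u_h=f_h,\qquad \alpha LMu_h+M(z_h-g_h)=0 .
\end{equation}
We write (DO-$\nu$) for the choice $L=L_\nu$, $f_h=[f]_\nu$, $g_h=[g]_\nu$. With the
weight \eqref{Simp}, these are the schemes (DO-2-Simp-Reg) and (DO-4-Simp-Reg) of
\cite{LW}. The choices $q\equiv1$ or $\gamma=0$ give the other six DO schemes of that
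paper.

We call $\gamma$ \emph{admissible} if
\begin{equation}\label{adm}
 \gamma\ge0\ \text{ in case }\min q>0,\qquad\text{and}\qquad
 \gamma\ge\frac{|q-1|_\infty^2}{\sin^2(\pi/2n)}\,h^2\ \text{ otherwise}.
\end{equation}
The second case covers Newton--Cotes rules with negative weights. We use the
abbreviations
\[
 \kappa=\frac{\gamma}{h^2},\qquad \delta=\frac{h^2}{h^2+\gamma}=\frac1{1+\kappa},\qquad
 \tau=\frac{\alpha}{\alpha+h^4},
\]
and we measure the smoothness of the OD control by
\begin{equation}\label{N}
 \cN=\|L\bar u_h\|+h^{-2}\|A^{-1}(Q-I)L\bar u_h\| .
\end{equation}
The following theorem compares the two approaches directly, without reference to the
exact solution.

\begin{theorem}\label{T-main}
Let $q$ be a quadrature weight, $L$ of Laplace type, $\alpha>0$ and $\gamma$ admissible.
For all vectors $f_h,g_h$, problem \eqref{Ph} has a unique solution. There are constants
$c,C>0$, depending only on $q$, $n$ and $C_L$, such that the solutions of \eqref{OD} and
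\eqref{DO} with the same data satisfy the following.
\begin{enumerate}
\item[(i)] $\|u_h-\bar u_h\|_\infty+\|z_h-\bar z_h\|_\infty\le C\delta\tau\cN$.
\item[(ii)] If $q\not\equiv1$ and $h^2\cN\le c\|\bar u_h\|$, then
 $\|u_h-\bar u_h\|_\infty\ge\|u_h-\bar u_h\|\ge c\,\delta\tau\|\bar u_h\|$.
\item[(iii)] If $g\in C^2(\oO)$ and $g_h$ is $[g]_2$ or $[g]_4$, then
 $\cN\le C_\alpha(\|f_h\|+\|g\|_{C^2})$, where $C_\alpha$ depends only on $q$, $n$,
 $C_L$ and $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A-main}.
\end{proof}

Part (iii) imposes no boundary or corner conditions on the data. The theorem therefore
also covers problems whose exact solutions have corner singularities.

\section{Convergence orders of the regularized algorithms}\label{S-reg}

In this section $\gamma=\gamma(h)$ is any admissible choice. Our first consequence of
Theorem \ref{T-main} answers the open problem of \cite{LW}.

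\begin{theorem}\label{T-order}
Let $q$ be a quadrature weight, $\nu\in\{2,4\}$ and $\{z,u\}\subset C^{\nu+2}(\oO)$. With
$S$ as in Lemma \ref{L-OD} and $C$ depending only on $q$ and $n$, the scheme
\textnormal{(DO-$\nu$)} satisfies
\begin{equation}\label{order}
 \|u_h-u\|_\infty\le CS\,(h^\nu+\delta\tau),\qquad
 \|z_h-z\|_\infty\le CS\,(\alpha^{1/2}h^\nu+\delta\tau).
\end{equation}
In particular, \textnormal{(DO-2-Simp-Reg)} with $\gamma=1$ has second order, and
\textnormal{(DO-4-Simp-Reg)} with $\gamma=h^{-2}$ has fourth order, in $u_h$ and $z_h$.
If $\alpha$ is fixed, $q\not\equiv1$ and $u\not\equiv0$, then for every $t\in(0,\nu]$
\begin{equation}\label{iff}
 \|u_h-u\|_\infty=O(h^t)\quad\Longleftrightarrow\quad\liminf_{h\to0}\gamma h^{t-2}>0 .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A-order}.
\end{proof}

We next describe the shape of the error. Let
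$(\sA\psi)(j)=\sum_{|j'-j|=1}(\psi(j)-\psi(j'))$ be the negative Laplacian of the unit
lattice. The \emph{cell problem} asks for a cell function $\psi_\kappa$ and a number
$m_\kappa$ such that
\begin{equation}\label{cell}
 q\psi_\kappa+\kappa\sA\psi_\kappa=m_\kappa,\qquad\avg{\psi_\kappa}=1 .
\end{equation}
We set $\psi_\infty=1$ and $m_\infty=1$. For positive weights, $m_0=1/\avg{1/q}$ is the
harmonic mean of $q$, and $\psi_0=m_0/q$.

\begin{lemma}\label{L-cell}
For each $\kappa$ allowed by \eqref{adm}, problem \eqref{cell} has a unique solution. It
is continuous in $\kappa$, also at $\kappa=\infty$. With $c,C>0$ depending only on $q$
and $n$,
\[
 |\psi_\kappa-1|_\infty\le C\delta,\qquad m_\kappa\ge c,\qquad 0\le1-m_\kappa\le C\delta .
\]
If $q\not\equiv1$ and $\kappa<\infty$, then $\psi_\kappa$ is not constant and
$1-m_\kappa\ge c\delta$.
\end{lemma}

The DO control is close to the product of the periodic pattern $\psi_\kappa$ and the
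profile
\begin{equation}\label{v}
 v_h=\bar u_h+(1-m_\kappa)\bigl(D-(1-m_\kappa)I\bigr)^{-1}\bar u_h,\qquad
 D=(I+\gamma A)(I+\alpha^{-1}L^{-2}).
\end{equation}
The state equation damps the pattern, so to leading order the state only feels the
difference $v_h-\bar u_h$.

\begin{theorem}\label{T-exp}
Let $q$ be a quadrature weight and $\nu\in\{2,4\}$. Let $\alpha$ be fixed,
$f\in C^2(\oO)$, $g\in C^4(\oO)$ and $g=0$ on $\partial\Omega$. With constants
independent of $h$ and $\gamma$, the scheme \textnormal{(DO-$\nu$)} satisfies
\begin{equation}\label{exp}
 \|u_h-\psi_\kappa v_h\|_\infty+\|z_h-L^{-1}(v_h+f_h)\|_\infty\le C\delta h .
\end{equation}
If $q\not\equiv1$ and $u\not\equiv0$, then for all sufficiently small $h$
\begin{equation}\label{state}
 \frac{c\,\delta}{1+\gamma}-C\delta h\le\|z_h-\bar z_h\|_\infty\le\frac{C\delta}{1+\gamma}+C\delta h .
\end{equation}
If, in addition, $\{z,u\}\subset C^{\nu+2}(\oO)$, then $\|z_h-z\|_\infty=O(h^\nu)$ if and
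only if $\liminf_{h\to0}\gamma h^{\nu/2-1}>0$.
\end{theorem}
\begin{proof}
Lemma \ref{L-cell} and Theorem \ref{T-exp} are proved in Appendix \ref{A-exp}.
\end{proof}

If the penalty is too weak, the algorithm approximates a problem with a different
control cost. This statement needs no smoothness. It applies, for instance, to the
discontinuous target of \cite[Example 4]{LW}.

\begin{theorem}\label{T-lim}
Let $q$ be a quadrature weight and $\nu\in\{2,4\}$. Let $\alpha$ be fixed, and let $f,g$
be bounded and Riemann integrable on $\oO$. Suppose that
$\gamma/h^2\to\kappa^*\in[0,\infty]$, and let $(z^*,u^*)$ solve \eqref{P} with $\alpha$
replaced by $m_{\kappa^*}\alpha$. Then the scheme \textnormal{(DO-$\nu$)} satisfies
\begin{equation}\label{lim}
 \|u_h-\psi_{\kappa^*}u^*\|_\infty+\|z_h-z^*\|_\infty\to0 .
\end{equation}
If $q\not\equiv1$ and $u\not\equiv0$, then for any admissible choice $\gamma(h)$ the three
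statements $\|u_h-u\|_\infty\to0$, $\|z_h-z\|_\infty\to0$ and $\gamma/h^2\to\infty$ are
equivalent.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A-lim}.
\end{proof}

Table \ref{Tab} collects the main thresholds. There $a\gtrsim b$ means
$\liminf_{h\to0}a/b>0$.

\begin{table}[H]
\centering
\caption{Necessary and sufficient conditions on an admissible $\gamma$, for fixed
$\alpha$, $q\not\equiv1$ and $u\not\equiv0$.}\label{Tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Scheme & Property & Condition & Assumptions & Proof\\ \hline
(DO-2), (DO-4) & $u_h\to u$, $z_h\to z$ & $\gamma/h^2\to\infty$ & $f,g$ Riemann integrable & Thm \ref{T-lim}\\ \hline
(DO-2) & $u_h-u=O(h^2)$ & $\gamma\gtrsim1$ & $z,u\in C^4(\oO)$ & Thm \ref{T-order}\\ \hline
(DO-4) & $z_h-z=O(h^4)$ & $\gamma\gtrsim h^{-1}$ & $z,u\in C^6(\oO)$, $g|_{\partial\Omega}=0$ & Thm \ref{T-exp}\\ \hline
(DO-4) & $u_h-u=O(h^4)$ & $\gamma\gtrsim h^{-2}$ & $z,u\in C^6(\oO)$ & Thm \ref{T-order}\\ \hline
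\end{tabular}
\end{table}

The preceding theorems use the fact that the penalty matrix $A$ commutes with $L$. This
generally fails for convection-diffusion equations, which are named in \cite{LW} as a
further goal. We can dispense with it by changing the penalty. Replace $-\Delta$ in
\eqref{P} by
\begin{equation}\label{cd}
 \cL=-\Delta+\mathbf b\cdot\nabla+b_0,\qquad \mathbf b\in C^3(\oO)^2,\quad b_0\in C^2(\oO),\quad
 \tilde b:=b_0-\tfrac12\nabla\cdot\mathbf b\ge0 .
\end{equation}
The optimality system is then $\cL z-u=f$, $\alpha\cL^*u+z=g$, with $z=u=0$ on
$\partial\Omega$. With the central difference matrices $\partial_i^h$, put
\[
 L=A+\frac12\sum_{i=1}^2\bigl(b_i\partial_i^h+\partial_i^hb_i\bigr)+\tilde b,\qquad
 M_z=Q+\gamma L^TL,\qquad M_u=Q+\gamma LL^T ,
\]
where the coefficients act by multiplication at the nodes. The discrete problem is
\begin{equation}\label{Pcd}
 \min\ \frac12\bigl(M_z(z_h-g^\circ),z_h-g^\circ\bigr)+\frac\alpha2(M_uu_h,u_h)
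 \quad\text{subject to}\quad Lz_h-u_h=f^\circ .
\end{equation}

\begin{theorem}\label{T-cd}
Assume \eqref{cd} and $\{z,u\}\subset C^4(\oO)$. Let $q\ge0$ be a quadrature weight and
$\gamma>0$. Then \eqref{Pcd} has a unique solution, and
\[
 \|u_h-u\|_\infty+\|z_h-z\|_\infty\le C(1+\gamma^{-1})h^2 ,
\]
where $C$ depends on $q$, $n$, $\alpha$, the coefficients and the solution, but not on
$h$ or $\gamma$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A-cd}.
\end{proof}

\section{Examples}\label{S-ex}

The examples below are closed-form calculations. Simulations of the Simpson schemes are
reported in \cite[Section 5]{LW}.

\textbf{Example 1.} For Simpson's rule \eqref{Simp}, write
$\psi_\kappa=1+a_1(\sigma_1+\sigma_2)+a_2\sigma_1\sigma_2$. Since $\sA\sigma_i=4\sigma_i$
and $\sA(\sigma_1\sigma_2)=8\sigma_1\sigma_2$, the cell problem becomes
\[
 \bigl(\tfrac{10}9+4\kappa\bigr)a_1-\tfrac13a_2=\tfrac13,\qquad
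 (1+8\kappa)a_2-\tfrac23a_1=-\tfrac19,\qquad m_\kappa=1-\tfrac23a_1+\tfrac19a_2 .
\]
With $d=2+29\kappa+72\kappa^2$, its solution is
\[
 a_1=\frac{2+18\kappa}{3d},\qquad a_2=\frac{2-9\kappa}{9d},\qquad
 m_\kappa=1-\frac{34+333\kappa}{81d}.
\]
For $\gamma=h^{-2}$ and data as in Theorem \ref{T-exp}, estimate \eqref{exp} gives
\[
 u_h=\bar u_h+h^4\Bigl(\frac{\sigma_1+\sigma_2}{12}-\frac{\sigma_1\sigma_2}{72}\Bigr)\bar u_h+O(h^5).
\]
So the checkerboard is still present, but its amplitude has the size of the
discretization error.

\textbf{Example 2.} For Simpson's rule with $\gamma=0$ we have $m_0=64/81$. By Theorem
\ref{T-lim}, the states converge to the optimal state for the control cost
$64\alpha/81$. In \cite[Example 2]{LW} one has $\alpha=0.1$ and
$u=10\sin(2\pi x_1)\sin(2\pi x_2)$, so that
$u^*=u\,(1+6.4\pi^4)/(1+6.4\pi^4m_0)$. The values of $\psi_0$ are $16/9$, $8/9$ and
$4/9$. Hence, for both $\nu=2$ and $\nu=4$,
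\[
 \lim_{h\to0}\|u_h-u\|_\infty
 =10\Bigl(\frac{16}9\cdot\frac{1+6.4\pi^4}{1+6.4\pi^4m_0}-1\Bigr)\approx12.49 .
\]
This agrees with the stagnating error 1.2e+01 in \cite[Tables 3 and 4]{LW}.

\textbf{Example 3.} Let $\nu=4$, $\alpha=1$, $z=0$ and $u=x_1(1-x_1)\sin(\pi x_2)$. Then
$f=-u$ and $g=2\sin(\pi x_2)+\pi^2u$. Replacing $[g]_4$ by $g^\circ$ changes the
control in \eqref{OD} by $-\frac1{12}(L+L^{-1})^{-1}R^{-1}\beta(g)$. Since
$(\beta(g),\varphi_{(1,1)})=4h\sin(\pi h)$, this change has norm at least $ch^2$. For
$q\equiv1$ the systems \eqref{OD} and \eqref{DO} are equivalent, so by Lemma \ref{L-OD}
the trapezoidal DO scheme with target $g^\circ$ has at most second order. By Theorem
\ref{T-main}(i) and (iii), the same holds for Simpson's rule with $\gamma=h^{-2}$. The
fourth-order results of \cite{LW}, like ours, must therefore be read with the boundary
term in \eqref{data}.

\section{Conclusions}\label{S-end}

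For the Poisson control problem on the square, the effect of the $H^1$ penalty on a
non-trapezoidal composite rule is governed by the ratio $\gamma/h^2$. With positive
weights and a bounded ratio, the computed control oscillates and the effective control
cost is too small. As the ratio grows, the oscillation decays like $h^2/\gamma$ under the
assumptions of Theorem \ref{T-main}. This proves the two orders observed by Liu and Wang
for smooth solutions and shows that penalties of smaller order lose them in the control.

Our proofs rely on the uniform grid and on the absence of control and state constraints.
For convection-diffusion equations we have proved only an upper bound, for a different
penalty and fixed coefficients. Constrained problems, general domains and dominant
convection are not covered.

\begin{appendices}

\section{Auxiliary estimates and proof of Lemma \ref{L-OD}}\label{A-aux}

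Call an index $k$ \emph{low} if $k_1,k_2<N/n$, and \emph{high} otherwise. Let $P$ be the
orthogonal projection onto the span of the low modes, and let $P'=I-P$. By \eqref{eig},
\begin{equation}\label{gap}
 \lambda_k\ge\mu h^{-2}\quad\text{for high }k,\qquad \mu:=4\sin^2(\pi/2n).
\end{equation}
Call $k$ and $l$ equivalent if, for each $i$, $l_i\equiv\pm k_i$ modulo $2N/n$. Exactly
$n$ residues modulo $2N$ are congruent to $k_i$ modulo $2N/n$, so each equivalence class
$\mathcal K$ has at most $n^2$ elements. Let $E_{\mathcal K}$ be the orthogonal
projection onto $\operatorname{span}\{\varphi_k:k\in\mathcal K\}$, and define
\[
 \|v\|_*=\sum_{\mathcal K}\|E_{\mathcal K}v\| .
\]
A matrix is \emph{block diagonal} if it commutes with every $E_{\mathcal K}$. Sums,
products and inverses of such matrices are block diagonal, and so is every matrix that
is diagonal in the sine basis. We use throughout that
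\begin{equation}\label{transfer}
 \|Xv\|_*\le\|X\|\,\|v\|_*\qquad\text{for block diagonal }X .
\end{equation}

\begin{lemma}\label{L-block}
Let $w$ be a cell function with $\avg w=0$, and let $W$ be multiplication by $w$. Then $W$
is block diagonal and $PWP=0$. With $C$ depending only on $n$,
\begin{gather}
 \|v\|\le\|v\|_\infty\le 2n\|v\|_*\le C\|Av\|,\label{sob}\\
 \|A^{-1}v\|_*\le C\bigl(h^2\|v\|_*+\|Pv\|\bigr),\label{split}\\
 \|A^{-1}Wv\|_*\le C|w|_\infty h^2\|Av\|.\label{osc}
\end{gather}
\end{lemma}
\begin{proof}
Define $\varphi_l$ by the same formula for all $l\in\Z^2$. On the grid it is odd and
$2N$-periodic in each $l_i$. For $s\in(\Z/n\Z)^2$ put
$\hat w_s=\avg{w\,e^{-2\pi\mathrm i s\cdot j/n}}$. These numbers are real and even in each
$s_i$, and $\hat w_0=0$. Thus
$w(j)=\sum_s\hat w_s\cos(2\pi s_1j_1/n)\cos(2\pi s_2j_2/n)$, and the product formula for
sine and cosine gives
\begin{equation}\label{alias}
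 W\varphi_k=\sum_{s\ne0}\hat w_s\,\varphi_{k+2Ns/n}.
\end{equation}
Hence $W$ is block diagonal. If $k$ is low and $s_i\neq0$, then $k_i+2Ns_i/n$ has distance
more than $N/n$ from $2N\Z$. Each term of \eqref{alias} is then a multiple of a high mode,
which proves $PWP=0$.

Let $\hat v_k=(v,\varphi_k)$. Since $|\varphi_k|\le2$, the Cauchy--Schwarz inequality in
each class gives $\|v\|_\infty\le2\sum_k|\hat v_k|\le2n\|v\|_*$. Moreover
$\|v\|_*\le\sum_k|\hat v_k|\le(\sum_k\lambda_k^{-2})^{1/2}\|Av\|$, and the last sum is
bounded by \eqref{eig}. This proves \eqref{sob}. For \eqref{split}, estimate
$A^{-1}P'v$ by \eqref{gap} and \eqref{transfer}, and $A^{-1}Pv$ by \eqref{sob}. Finally,
\begin{equation}\label{Wv}
 \|Wv\|_*\le C|w|_\infty\|Av\|,\qquad \|PWv\|=\|PWP'v\|\le C|w|_\infty h^2\|Av\|,
\end{equation}
so \eqref{osc} follows from \eqref{split}.
\end{proof}

From now on
\[
 w=q-1,\qquad W=Q-I,\qquad B=I+\gamma A,\qquad\text{so that}\qquad M=B+W .
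\]

\begin{lemma}\label{L-coer}
Let $c_0=\min q$ if $\min q>0$, and $c_0=1/2$ otherwise. For admissible $\gamma$ we have
$M\ge c_0B$, and $q+\kappa\sA\ge c_0(1+\kappa\sA)$ on cell functions.
\end{lemma}
\begin{proof}
For positive weights this is clear, because $\min q\le1$. In the other case, $PWP=0$ gives
$(Wv,v)=(Wv,P'v)+(WP'v,Pv)$. By \eqref{gap} and \eqref{adm},
\[
 |(Wv,v)|\le2|w|_\infty\|v\|\|P'v\|\le\tfrac12\|v\|^2+2|w|_\infty^2\mu^{-1}h^2(Av,v)\le\tfrac12(Bv,v).
\]
For cell functions, repeat this argument with the mean value in place of $P$. The nonzero
eigenvalues of $\sA$ are at least $4\sin^2(\pi/n)\ge\mu$.
\end{proof}

Estimate \eqref{osc} is not sufficient for $v=G^\circ$ when $G$ does not vanish on the
boundary, since $\|AG^\circ\|$ is then unbounded. The next lemma treats this case. We call
$X$ a \emph{multiplier} if $X\varphi_k=\xi(\pi hk)\varphi_k$, where $\xi$ is independent
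of $h$, is $2\pi$-periodic and even in each variable, and is $C^1$ outside $2\pi\Z^2$.
Then $\|XP'\|\le C$. The matrices $I$, $R^{-1}$, $(h^2A)^{-1}$, $(h^2L_4)^{-1}$ and their
products are multipliers.

\begin{lemma}\label{L-quad}
Let $X$ be a multiplier, $G\in C^2(\oO)$ and $G_h\in\{[G]_2,[G]_4\}$. With $C$ depending
only on $q$, $n$ and $\xi$,
\begin{equation}\label{quad}
 \|A^{-1}PWXG_h\|\le Ch^2\|G\|_{C^2},\qquad \|A^{-1}WG_h\|\le Ch^2\|G\|_{C^2}.
\end{equation}
\end{lemma}
\begin{proof}
We first show that, for every multiplier $X$,
\begin{equation}\label{bdry}
 \|A^{-1}PWX\beta(G)\|\le Ch^2\max_{\partial\Omega}|G| .
\end{equation}
The vector $\beta(G)$ is a sum of four contributions, one from each side. Since $n$
divides $N$, the symmetries of the square preserve our hypotheses. It is thus enough to
treat the contribution $\beta$ of the side $x_1=0$. It equals $G(0,x_2)$ at the nodes
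$(h,x_2)$ and vanishes elsewhere. For all $l\in\Z^2$,
\[
 (\beta,\varphi_l)=\sqrt2\,h\sin(\pi hl_1)\,\hat G(l_2),\qquad
 \hat G(l_2):=\sqrt2\,h\sum_{i=1}^{N-1}G(0,ih)\sin(\pi l_2ih),
\]
and $\sum_{l_2=0}^{2N-1}\hat G(l_2)^2\le2\max_{\partial\Omega}|G|^2$ by Parseval's
identity. Let $k$ be low and $\theta=\pi hk$. By \eqref{alias},
\[
 (WX\beta,\varphi_k)=(\beta,XW\varphi_k)
 =\sqrt2\,h\sum_{s_2=0}^{n-1}\hat G(k_2+2Ns_2/n)\,\Phi_{s_2}(\theta),
\]
where
\[
 \Phi_{s_2}(\theta)=\sum_{s_1:\ s\ne0}\hat w_s\,\xi(\theta+2\pi s/n)\sin(\theta_1+2\pi s_1/n).
\]
For $\theta\in[0,\pi/n]^2$ and $s\neq0$, the point $\theta+2\pi s/n$ has distance at least
$\pi/n$ from $2\pi\Z^2$. So $\Phi_{s_2}$ is $C^1$ on this square. At $\theta_1=0$ the
summand is odd in $s_1$, and therefore $\Phi_{s_2}(0,\theta_2)=0$. It follows that
$|\Phi_{s_2}(\theta)|\le C\theta_1\le Chk_1$. Using $\lambda_k\ge4k_1^2$, we obtain
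\[
 \|A^{-1}PWX\beta\|^2\le Ch^4\sum_{k_1\ge1}k_1^{-2}\sum_{l_2=0}^{2N-1}\hat G(l_2)^2,
\]
which proves \eqref{bdry}.

Now $AG^\circ=Y+h^{-2}\beta(G)$, where $Y$ is the negative five-point Laplacian of $G$
computed with its boundary values. Thus $\|Y\|\le C\|G\|_{C^2}$ and
\[
 G_h=A^{-1}Y+(h^2A)^{-1}\beta(G)+\epsilon R^{-1}\beta(G),\qquad\epsilon\in\{0,\tfrac1{12}\}.
\]
For the first term, $\|PWXA^{-1}Y\|=\|PWP'XA^{-1}Y\|\le Ch^2\|Y\|$. The other two terms
are covered by \eqref{bdry}. This proves the first estimate in \eqref{quad}. The second
follows from the first with $X=I$, together with $\|A^{-1}P'WG_h\|\le Ch^2\|G_h\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-OD}]
If $v\in C^{\nu+2}(\oO)$ vanishes on $\partial\Omega$, the standard Taylor expansions of
the five-point and nine-point schemes \cite{Hack} and $\|R^{-1}\|\le3$ give
\begin{equation}\label{cons}
 \|L_\nu v^\circ-[-\Delta v]_\nu\|\le Ch^\nu\|v\|_{C^{\nu+2}} .
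\end{equation}
Hence $e_z=z^\circ-\bar z_h$ and $e_u=u^\circ-\bar u_h$ satisfy
\[
 Le_z-e_u=\eta_1,\qquad\alpha L^Te_u+e_z=\alpha\eta_2,
\]
with $\|\eta_1\|\le Ch^\nu\|z\|_{C^{\nu+2}}$ and $\|\eta_2\|\le Ch^\nu\|u\|_{C^{\nu+2}}$.
Here $L^T=L$, but we keep the transpose for use in Appendix \ref{A-cd}. Test the second
equation with $L^Te_u$ and insert the first one. This gives
$\alpha\|L^Te_u\|^2+\|e_u\|^2=\alpha(\eta_2,L^Te_u)-(\eta_1,e_u)$. Consequently
\begin{equation}\label{energy}
 \alpha\|L^Te_u\|^2+\|e_u\|^2\le\alpha\|\eta_2\|^2+\|\eta_1\|^2,\qquad
 \|Le_z\|\le\|e_u\|+\|\eta_1\| .
\end{equation}
The first right-hand side is at most $C\alpha S^2h^{2\nu}$, and \eqref{sob} finishes the
proof. (The bound $\|v\|_\infty\le2\sum_k|\hat v_k|\le C\|Av\|$ does not involve $n$.)
\end{proof}

\section{Proof of Theorem \ref{T-main}: the two-sided comparison}\label{A-main}

By Lemma \ref{L-coer}, problem \eqref{Ph} is strictly convex and has a unique solution.

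\emph{Step 1: the error equation.}
Let $e=u_h-\bar u_h$ and $r=L\bar u_h$. Then $z_h-\bar z_h=L^{-1}e$ and
$z_h-g_h=L^{-1}e-\alpha r$. Insert this into the second equation of \eqref{DO} and
multiply by $\alpha^{-1}L^{-1}$. Since $B$ commutes with $L$, we get
\begin{equation}\label{err}
 He=\rho,\qquad H:=M+\alpha^{-1}L^{-1}ML^{-1},\qquad
 \rho:=L^{-1}Mr-M\bar u_h=L^{-1}Wr-W\bar u_h .
\end{equation}
Note that $\rho$ does not depend on $\gamma$.

\emph{Step 2: uniform stability.}
Let $T=(I+\alpha^{-1}L^{-2})^{1/2}$, so that the matrix in \eqref{v} is $D=TBT$. Then
\[
 H=T(B+K)T,\qquad K:=T^{-1}\bigl(W+\alpha^{-1}L^{-1}WL^{-1}\bigr)T^{-1}.
\]
The matrix $K$ is symmetric and block diagonal. It satisfies $\|K\|\le|w|_\infty$, because
\[
 |(Wv,v)|+\alpha^{-1}|(WL^{-1}v,L^{-1}v)|\le|w|_\infty\|Tv\|^2 .
\]
From $c_0B\le M\le(1+|w|_\infty)B$ we obtain
\begin{equation}\label{HD}
 c_0D\le H\le(1+|w|_\infty)D ,
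\end{equation}
and thus $B+K\ge c_0B\ge c_0I$. Since $T$ commutes with $B$,
\[
 H^{-1}B=T^{-1}\bigl(I-(B+K)^{-1}K\bigr)T^{-1}.
\]
Also $\|T^{-1}\|^2=\max_k\alpha\ell_k^2/(1+\alpha\ell_k^2)\le C\tau$, as
$\ell_k\le8C_Lh^{-2}$. Therefore $\|H^{-1}B\|\le C\tau$.

For $0<x\le8$ we have $(1+\kappa)x\le8(1+\kappa x)$. With $x=h^2\lambda_k$ this gives
$\|B^{-1}A\|\le8\delta h^{-2}$. All these matrices are block diagonal. By
\eqref{transfer} and \eqref{split}, every grid function $y$ therefore satisfies
\begin{equation}\label{stab}
 \|H^{-1}y\|_*\le C\tau\|B^{-1}y\|_*\le C\tau\delta\bigl(\|y\|_*+h^{-2}\|Py\|\bigr).
\end{equation}

\emph{Step 3: the upper bound.}
By \eqref{sob}, \eqref{Wv} and $\|A\bar u_h\|\le C_L\|r\|$,
\[
 \|\rho\|_*\le C\|r\|,\qquad \|P\rho\|\le C\|A^{-1}Wr\|+Ch^2\|r\| .
\]
Hence \eqref{stab} gives $\|e\|_*\le C\delta\tau\cN$. Since
$\|L^{-1}e\|_*\le C\|e\|_*$, part (i) follows from \eqref{sob}.

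\emph{Step 4: the lower bound.}
Let $\omega=\avg{w^2}^{1/2}>0$. Lemma \ref{L-block}, applied to $w^2-\omega^2$, gives
$PW^2P=\omega^2P$. Together with $PWP=0$, this implies
$\|P'WP\bar u_h\|=\omega\|P\bar u_h\|$. Moreover
$\|P'\bar u_h\|+\|L^{-1}Wr\|\le Ch^2\cN$. Therefore
\[
 \|P'\rho\|\ge\omega\|\bar u_h\|-Ch^2\cN,\qquad \|\rho\|\le|w|_\infty\|\bar u_h\|+Ch^2\cN .
\]
If $h^2\cN\le c\|\bar u_h\|$ with $c$ small enough, then
$\|P'\rho\|\ge\frac\omega2\|\bar u_h\|$ and $\|\rho\|\le2|w|_\infty\|\bar u_h\|$. By
\eqref{eig} and \eqref{gap}, the eigenvalues of $D$ on the high modes are at most
$(1+8\kappa)(1+Ch^4/\alpha)\le C/(\delta\tau)$. Using \eqref{HD}, we find
\[
 \|\rho\|\|e\|\ge(\rho,H^{-1}\rho)\ge\frac{(\rho,D^{-1}\rho)}{1+|w|_\infty}\ge c\,\delta\tau\|P'\rho\|^2 .
\]
This proves part (ii), after decreasing $c$ if necessary.

\emph{Step 5: the bound for $\cN$.}
The formula for $\bar u_h$ below \eqref{OD} gives
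$\|r\|\le C\alpha^{-1}(\|f_h\|+\|g_h\|)$, and the state equation gives
$\|A\bar z_h\|\le C(\|r\|+\|f_h\|)$. Since $\alpha r=g_h-\bar z_h$, estimates
\eqref{quad} and \eqref{osc} yield
\[
 \alpha\|A^{-1}Wr\|\le Ch^2\bigl(\|g\|_{C^2}+\|A\bar z_h\|\bigr).
\]
Part (iii) follows. \qed

\section{Proof of Theorem \ref{T-order}: the orders of the schemes (DO-2) and (DO-4)}\label{A-order}

By Lemma \ref{L-OD} and \eqref{cons}, we have $L\bar u_h=[-\Delta u]_\nu+\eta$ with
$\|\eta\|\le CSh^\nu$. Apply Lemma \ref{L-quad} to $G=-\Delta u$. Since $\nu\ge2$, this
gives $\cN\le CS$. Now \eqref{order} follows from Theorem \ref{T-main}(i) and Lemma
\ref{L-OD}. For $\gamma=h^{2-\nu}$ we have $\delta\le h^\nu$, which proves the two
assertions on Simpson's rule.

Let $\alpha$ be fixed, $q\not\equiv1$ and $u\not\equiv0$. Then $\tau\to1$ and
$\|\bar u_h\|\to\|u\|_{L^2}>0$. So Theorem \ref{T-main}(ii) applies for small $h$, and
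\[
 c\delta-Ch^\nu\le\|u_h-u\|_\infty\le C\delta+Ch^\nu .
\]
For $0<t\le\nu$, the error is thus $O(h^t)$ if and only if $\delta=O(h^t)$. This means
that $h^t+\gamma h^{t-2}$ is bounded away from zero as $h\to0$, which is \eqref{iff}. \qed

\section{Proof of Theorem \ref{T-exp}: the leading error term}\label{A-exp}

\begin{proof}[Proof of Lemma \ref{L-cell}]
Let $\mathcal C$ be the compression of $q+\kappa\sA$ to the cell functions of mean zero.
By Lemma \ref{L-coer}, $c(1+\kappa)\le\mathcal C\le C(1+\kappa)$. With
$\chi=\psi_\kappa-1$, problem \eqref{cell} is equivalent to $\avg\chi=0$,
$\mathcal C\chi=-w$ and $m_\kappa=1+\avg{w\chi}$. Hence
\[
 \chi=-\mathcal C^{-1}w,\qquad 1-m_\kappa=\avg{w\,\mathcal C^{-1}w}.
\]
These formulas give all assertions except the lower bound for $m_\kappa$. For that one,
test \eqref{cell} with $\psi_\kappa$ to get $m_\kappa\ge c_0\avg{\psi_\kappa^2}\ge c_0$.
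\end{proof}

We write $\psi=1+\chi$, $m$ and $v$ for $\psi_\kappa$, $m_\kappa$ and $v_h$. Constants may
now depend on $\alpha$, $f$ and $g$.

\emph{Step 1: smoothness.}
Since $g$ vanishes on the boundary, $g_h=g^\circ$ and $Ag_h=(-\Delta g)^\circ+\eta$ with
$\|\eta\|\le Ch^2$. The norm $\|A\bar z_h\|$ is bounded by Step 5 of Appendix
\ref{A-main}. From $\alpha r=g_h-\bar z_h$ we get $\|Ar\|+\|A^2\bar u_h\|\le C$. Next,
$D\ge(1+\gamma)I$ implies $D-(1-m)I\ge mD\ge c(1+\gamma)I$. Since $D$ commutes with $A$,
definition \eqref{v} gives
\begin{equation}\label{vb}
 \|A^2(v-\bar u_h)\|\le\frac{C\delta}{1+\gamma},\qquad\|A^2v\|\le C,\qquad\|\psi v-\bar u_h\|\le C\delta .
\end{equation}
We also claim that
\begin{equation}\label{r4}
 \|A^{-1}PWr\|\le Ch^4 .
\end{equation}
Indeed,
\[
 \alpha r=h^2(h^2A)^{-1}(-\Delta g)^\circ-h^2(h^2L)^{-1}[f]_\nu+\bigl(A^{-1}\eta-L^{-1}\bar u_h\bigr).
\]
Lemma \ref{L-quad} applies to the first two terms. For the last one, use $PW=PWP'$ and
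$\|P'(A^{-1}\eta-L^{-1}\bar u_h)\|\le Ch^2\|\eta\|+Ch^4\|A\bar u_h\|$.

\emph{Step 2: the residual.}
Define the matrix $Z$ by $Zy=\gamma A(\chi y)-\kappa(\sA\chi)y$. By \eqref{cell},
$M(\psi v)=(B-(1-m)I)v+Zv$. By \eqref{v}, $(D-(1-m)I)v=D\bar u_h$. Hence
\[
 H(\psi v)=D\bar u_h+Zv+\alpha^{-1}BL^{-2}(\chi v)+\alpha^{-1}L^{-1}WL^{-1}(\psi v).
\]
On the other hand, \eqref{err} gives
\[
 Hu_h=H\bar u_h+\rho=D\bar u_h+\alpha^{-1}L^{-1}WL^{-1}\bar u_h+L^{-1}Wr .
\]
Thus $H(\psi v-u_h)=y_1+y_2+y_3-y_4$, where
\[
 y_1=Zv,\quad y_2=\alpha^{-1}BL^{-2}(\chi v),\quad
 y_3=\alpha^{-1}L^{-1}WL^{-1}(\psi v-\bar u_h),\quad y_4=L^{-1}Wr .
\]

\emph{Step 3: the four terms.}
The cell functions $\chi$ and $\sA\chi$ have mean zero. By Lemma \ref{L-block}, $Z$ is
block diagonal and $PZP=0$. Written out at a node,
\[
 (Zy)_j=\kappa\sum_{|j'-j|=1}\chi(j')\,(y_j-y_{j'}).
\]
Since $\kappa|\chi|_\infty\le C$, we obtain $\|Zy\|\le Ch\|A^{1/2}y\|$, and in particular
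$\|Z\|\le C$. By \eqref{transfer}, \eqref{sob} and \eqref{vb},
\[
 \|y_1\|_*\le Ch\|A^{1/2}v\|_*\le Ch\|A^{3/2}v\|\le Ch,\qquad\|Py_1\|\le C\|P'v\|\le Ch^4 .
\]
By \eqref{osc} and \eqref{r4}, $\|y_4\|_*\le Ch^2$ and $\|Py_4\|\le Ch^4$. So
\eqref{stab} gives
\[
 \|H^{-1}y_1\|_*\le C\delta h,\qquad\|H^{-1}y_4\|_*\le C\delta h^2 .
\]
Estimate \eqref{osc}, applied to the cell function $\chi$, gives
\begin{equation}\label{chiv}
 \|L^{-1}(\chi v)\|_*\le C\delta h^2 .
\end{equation}
The first inequality in \eqref{stab}, with \eqref{chiv}, \eqref{osc} and \eqref{vb}, now
yields
\[
 \|H^{-1}y_2\|_*\le C\|L^{-2}(\chi v)\|_*\le C\delta h^2,\qquad
 \|H^{-1}y_3\|_*\le C\|y_3\|_*\le Ch^2\|\psi v-\bar u_h\|\le C\delta h^2 .
\]
Altogether $\|u_h-\psi v\|_*\le C\delta h$. Since
$z_h-L^{-1}(v+f_h)=L^{-1}(u_h-\psi v)+L^{-1}(\chi v)$, estimate \eqref{exp} follows from
\eqref{chiv} and \eqref{sob}.

\emph{Step 4: the state.}
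Let $\zeta=L^{-1}(v-\bar u_h)$. By \eqref{exp} and \eqref{vb},
$\|z_h-\bar z_h-\zeta\|_\infty\le C\delta h$ and $\|\zeta\|_\infty\le C\delta/(1+\gamma)$.
Fix $k$ with $\int_\Omega u\varphi_k\,dx\ne0$. As $h\to0$ we have $\ell_k\to\pi^2|k|^2$, so
\[
 (\bar u_h,\varphi_k)=\frac{\ell_k(g_h,\varphi_k)-(f_h,\varphi_k)}{1+\alpha\ell_k^2}\to\int_\Omega u\varphi_k\,dx .
\]
The eigenvalue of $D$ on $\varphi_k$ is at most $C(1+\gamma)$, and $1-m\ge c\delta$.
Hence $\|\zeta\|_\infty\ge|(\zeta,\varphi_k)|\ge c\delta/(1+\gamma)$ for small $h$. This
proves \eqref{state}.

Finally let $\{z,u\}\subset C^{\nu+2}(\oO)$. By Lemma \ref{L-OD} it suffices to decide
when $\|z_h-\bar z_h\|_\infty=O(h^\nu)$. If $\gamma\ge ch^{1-\nu/2}$, the upper bound in
\eqref{state} is $O(h^\nu)$ for both values of $\nu$. Suppose instead that
$\gamma h^{\nu/2-1}\to0$ along a subsequence. Then $(1+\gamma)h\to0$, and the lower bound
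in \eqref{state} gives
\[
 h^{-\nu}\|z_h-\bar z_h\|_\infty\ge\frac{c}{h^{\nu-2}(h^2+\gamma)(1+\gamma)}\to\infty
\]
along this subsequence. \qed

\section{Proof of Theorem \ref{T-lim}: the limit for rough data}\label{A-lim}

From \eqref{DO} we have $Hu_h=\alpha^{-1}L^{-1}M(g_h-L^{-1}f_h)$. Moreover
$B^{-1}L^{-1}M=L^{-1}(I+B^{-1}W)$. The first inequality in \eqref{stab}, together with
\eqref{sob} and the state equation, gives
\begin{equation}\label{unif}
 \|u_h\|_\infty+\|z_h\|_\infty\le C(\|f_h\|+\|g_h\|),
\end{equation}
with $C$ independent of $h$ and $\gamma$.

Let $\Lambda_k=\pi^2|k|^2$ and $m^*=m_{\kappa^*}$, and let $f_k,g_k$ be the sine
coefficients of $f,g$ in $L^2(\Omega)$. The coefficients of $u^*$ and $z^*$ are
\begin{equation}\label{coef}
 u_k^*=\frac{\Lambda_kg_k-f_k}{1+m^*\alpha\Lambda_k^2},\qquad z_k^*=\frac{u_k^*+f_k}{\Lambda_k}.
\end{equation}
Since $\sum_k\Lambda_k^{-2}<\infty$, the functions $u^*$ and $z^*$ are continuous, and
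their maxima are at most $C(\|f\|_{L^2}+\|g\|_{L^2})$ in modulus. For bounded Riemann
integrable $G$ we have $\|[G]_\nu\|\to\|G\|_{L^2}$, because $\|\beta(G)\|=O(h^{1/2})$.
By \eqref{unif}, the upper limit of the left-hand side of \eqref{lim} is therefore at most
$C(\|f\|_{L^2}+\|g\|_{L^2})$. The errors are linear in $(f,g)$, and finite sine sums are
dense in $L^2(\Omega)$. So it suffices to prove \eqref{lim} when $f$ and $g$ are finite
sine sums.

For such data \eqref{exp} applies. For small $h$, the vector $v_h$ contains only the
modes of the data, with coefficients
\[
 \frac{D_k}{D_k-1+m_\kappa}\cdot\frac{\ell_kg_k-f_k}{1+\alpha\ell_k^2},\qquad
 D_k=(1+\gamma\lambda_k)(1+\alpha^{-1}\ell_k^{-2}).
\]
If $\kappa^*<\infty$, then $\gamma\to0$, and the first factor tends to
$(1+\alpha\Lambda_k^2)/(1+m^*\alpha\Lambda_k^2)$. If $\kappa^*=\infty$, it tends to $1$,
because $D_k\ge1$ and $m_\kappa\to1$. In both cases the coefficients tend to $u_k^*$, and
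those of $L^{-1}(v_h+f_h)$ tend to $z_k^*$. Since $\psi_\kappa\to\psi_{\kappa^*}$, this
proves \eqref{lim}.

In particular, $\gamma/h^2\to\infty$ implies convergence of $u_h$ and $z_h$ to $u$ and
$z$. If $\gamma/h^2\not\to\infty$, pass to a subsequence with a finite limit $\kappa^*$.
Let $q\not\equiv1$ and $u\not\equiv0$. Then $m^*<1$, and \eqref{coef} shows that
$u^*\not\equiv0$ and $z^*\ne z$. Hence $\|z_h-z\|_\infty\not\to0$. Choose $x_0\in\Omega$
with $u^*(x_0)\neq0$. Nodes of every residue class modulo $n$ approach $x_0$. So
$\|u_h-u\|_\infty\to0$ would force $\psi_{\kappa^*}(j)u^*(x_0)=u(x_0)$ for all $j$. This is
impossible, since $\psi_{\kappa^*}$ is not constant. \qed

\section{Proof of Theorem \ref{T-cd}: the convection-diffusion scheme}\label{A-cd}

The convective part of $L$ is skew-symmetric, so $(Lv,v)\ge(Av,v)$. This implies
$\|A^{1/2}v\|\le C\|Lv\|$. The discrete product rule gives
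$\|(L-A)v\|\le C\|A^{1/2}v\|$. The same facts hold for $L^T$, and therefore
\begin{equation}\label{H2}
 \|Av\|\le C\min\bigl(\|Lv\|,\|L^Tv\|\bigr).
\end{equation}
In particular $L$ is invertible, $M_z$ and $M_u$ are positive definite, and \eqref{Pcd}
has a unique solution.

Let $L\bar z_h-\bar u_h=f^\circ$ and $\alpha L^T\bar u_h+\bar z_h=g^\circ$. This system is
uniquely solvable, since $I+\alpha LL^T$ is positive definite. Put $r=L^T\bar u_h$. By
Taylor's formula, $Lz^\circ-(\cL z)^\circ$ and $L^Tu^\circ-(\cL^*u)^\circ$ are $O(h^2)$.
Estimates \eqref{energy}, \eqref{H2} and \eqref{sob} then give
\begin{equation}\label{ODcd}
 \|\bar u_h-u\|_\infty+\|\bar z_h-z\|_\infty+\|r-(\cL^*u)^\circ\|\le Ch^2 .
\end{equation}
Since $\cL^*u\in C^2(\oO)$, Lemma \ref{L-quad} yields $\|A^{-1}Wr\|\le Ch^2$. Also
$\|A\bar u_h\|\le C\|r\|\le C$.

The optimality condition of \eqref{Pcd} is $\alpha M_uu_h+L^{-T}M_z(z_h-g^\circ)=0$. With
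$e=u_h-\bar u_h$ we have $z_h-g^\circ=L^{-1}e-\alpha r$, and hence
\[
 \bigl(M_u+\alpha^{-1}L^{-T}M_zL^{-1}\bigr)e=L^{-T}M_zr-M_u\bar u_h=L^{-T}Wr-W\bar u_h=:\rho .
\]
The two penalty terms cancel here, as both equal $\gamma LL^T\bar u_h$. By \eqref{H2},
$\|L^{-T}A\|=\|AL^{-1}\|\le C$. Together with \eqref{osc}, this gives
$\|A^{-1}\rho\|\le C\|A^{-1}Wr\|+Ch^2\|A\bar u_h\|\le Ch^2$. Test the error equation with
$e$. Since $Q\ge0$,
\[
 c\gamma\|Ae\|^2\le\gamma\|L^Te\|^2\le(\rho,e)\le Ch^2\|Ae\| .
\]
By \eqref{sob} and \eqref{H2}, $\|e\|_\infty+\|L^{-1}e\|_\infty\le Ch^2/\gamma$. As
$z_h-\bar z_h=L^{-1}e$, the theorem follows from \eqref{ODcd}. \qed

\end{appendices}

\end{document}
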